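\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\parskip \baselineskip
\newcommand{\Mod}{\mathrm{Mod}}
\newcommand{\Visit}{\mathrm{Visit}}

\title{One row per path:\\ A short proof for the $k$-models of a Binary Decision Diagram}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}
A{\scriptsize BSTRACT}: {\footnotesize Let a Boolean function in $n$ variables be given by an ordered Binary Decision Diagram $B$. Wild and Semegni proved that its models of Hamming-weight $k$ can be delivered as $N$ disjoint 01g-rows in time $O(|B|\,n\max(n,N))$. We give a short proof that consists of one recurrence and one depth-first search. It never needs more rows than their algorithm, and it improves the time to $O(|B|(k+1)+nN)$ in the unit-cost model.}
\end{quote}

\section{Introduction}

We first state the result to be reproved. The plan of the article follows in 1.1, and earlier work is discussed in 1.2.

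Let $\varphi:\{0,1\}^n\to\{0,1\}$ with $n\ge 1$. We write $\Mod(\varphi,k)$ for the set of its {\it $k$-models}, that is, of the bitstrings $x$ with $\varphi(x)=1$ and exactly $k$ ones. A {\it 01g-row} describes a set of bitstrings. Each of its positions holds $0$, holds $1$, or belongs to a wildcard $g_t\cdots g_t$, which demands exactly $t$ ones on its positions. Here $t$ is positive and smaller than the number of these positions, which need not be adjacent (see [WS, 1.1 and 4.1]). For instance $(g_1,0,g_1)=\{(1,0,0),(0,0,1)\}$. The main theorem of Wild and Semegni [WS, 4.3] is this:

\begin{itemize}
\item[(1)] From an ordered Binary Decision Diagram (BDD) $B$ of $\varphi$ and an integer $0\le k\le n$ one can compute $\Mod(\varphi,k)$, as a union of $N$ disjoint 01g-rows, in time $O(|B|\,n\max(n,N))$.
\end{itemize}

Here $|B|$ is the number of nodes of $B$. Throughout, time is measured on a unit-cost RAM.

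{\bf 1.1} A bitstring of length $n$ has exactly $k$ ones if and only if it has {\it at most} $k$ ones and {\it at most} $n-k$ zeros. Our proof treats these two bounds as budgets. A path through $B$ pays for the variables it tests, and the variables it skips take up whatever is left. So the skipped variables can be ignored until a row is printed.

In Section 2 we see that each accepting path within budget yields one 01g-row. Section 3 lists these paths without entering dead ends, which proves (1). Since $N$ in (1) depends on the algorithm, Section 4 confirms that our $N$ is never larger than the one in [WS].

{\bf 1.2} The proof in [WS] builds, from the bottom up, a list of rows for each node and each weight needed at that node. It distinguishes four cases and distributes ones over the variables skipped by each arc. The needed weights are found by two further passes through $B$, one downwards and one upwards, and two lemmas justify these passes. We use none of this.

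Amarilli, Bourhis, Jachiet and Mengel [ABJM] list the models of weight at most $k$ one by one, for the more general structured d-DNNF circuits. Their range gates include the wildcards $g_t$ on intervals, so a compressed enumeration occurs there as an intermediate stage. It is reached through three circuit transformations and a reachability index.

Each of our ingredients is known. The rows of Section 2 are those of the `naive' method in [WS, 4.1], which is set aside there because it may inspect too many paths without $k$-models. Criterion (2) appears, in an equivalent form, in the proof of [W, Corollary 4]. Recurrence (5) is the classical one for constrained shortest paths, due to Joksch [J]; for two cost bounds on decision diagrams see also [AHP]. Backtracking that avoids dead ends is standard [RT], and Byers and Waterman [BW] steer it by a table of optimal values, as we do. Our contribution is the observation that, with the two budgets, these tools repair the naive method.

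\section{From paths to 01g-rows}

A BDD $B$ is an acyclic digraph with a root and the sinks $\bot$ and $\top$. Every other node $v$ is a {\it branching node}. It tests a variable, and it has a {\it 0-arc} to its son $v_0$ and a {\it 1-arc} to its son $v_1$. A bitstring $x$ {\it follows} the path that starts at the root and leaves each node testing $x_p$ by the $x_p$-arc. It is a model of $\varphi$ if and only if this path ends in $\top$. Paths from the root to $\top$ are called {\it accepting}. Since $B$ is ordered, no path tests a variable twice. This is the only consequence of the ordering that we use.

{\bf 2.1} Let $P$ be an accepting path with $u$ many 1-arcs and $z$ many 0-arcs. Following $P$ fixes $u$ positions to $1$ and $z$ positions to $0$, and leaves $n-u-z$ positions {\it free}. Let $r(P)$ be the set of $k$-models that follow $P$. They arise by placing exactly $t:=k-u$ ones on the free positions. This is possible if and only if $0\le k-u\le n-u-z$, that is,

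(2)\qquad $u\le k$ \ and \ $z\le n-k$.

Call an accepting path {\it fitting} if it satisfies (2). Then $r(P)$ is a single 01g-row: its free positions all hold $0$ if $t=0$, all hold $1$ if $t=n-u-z$, and all hold $g_t$ otherwise. Every $k$-model follows exactly one accepting path, and so we have the disjoint union

(3)\qquad $\Mod(\varphi,k)=\displaystyle\biguplus_{P\ \mathrm{fitting}} r(P)$.

{\bf 2.2} Take the function $\psi:\{0,1\}^{10}\to\{0,1\}$ of [WS]. Its BDD has root $f$ and is given in the left part of Table 1. The right part is explained in 3.1.

\begin{center}
\begin{tabular}{|c|c|c|c||c|c|c|c|}\hline
$v$ & tests & $v_0$ & $v_1$ & $m(v,0)$ & $m(v,1)$ & $m(v,2)$ & $m(v,3)$\\ \hline
$a$ & $x_7$ & $\top$ & $\bot$ & 1 & 1 & 1 & 1\\
$b$ & $x_8$ & $\bot$ & $\top$ & $\infty$ & 0 & 0 & 0\\
$c$ & $x_7$ & $\bot$ & $b$ & $\infty$ & $\infty$ & 0 & 0\\
$d$ & $x_4$ & $\top$ & $c$ & 1 & 1 & 1 & 0\\
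$e$ & $x_3$ & $a$ & $b$ & 2 & 2 & 0 & 0\\
$f$ & $x_1$ & $e$ & $d$ & 3 & 1 & 1 & 1\\ \hline
\end{tabular}

{\sl Table 1: The BDD of $\psi$ and its values $m(v,i)$}
\end{center}

Let $k=3$. The accepting path $fdcb\top$ has four 1-arcs and does not fit. The other three accepting paths $fea\top$, $feb\top$ and $fd\top$ fit, and (3) reads
\begin{align*}
\Mod(\psi,3)={}&(0,g_3,0,g_3,g_3,g_3,0,g_3,g_3,g_3)\\
&\uplus(0,g_1,1,g_1,g_1,g_1,g_1,1,g_1,g_1)\\
&\uplus(1,g_2,g_2,0,g_2,g_2,g_2,g_2,g_2,g_2).
\end{align*}

\section{Enumerating the fitting paths}

{\bf 3.1} For each node $v$ and each integer $-1\le i\le k$ we define:

\begin{itemize}
\item[(4)] $m(v,i)$ is the least number of 0-arcs on a path from $v$ to $\top$ that has at most $i$ many 1-arcs. If there is no such path, $m(v,i):=\infty$.
\end{itemize}

Thus $m(v,-1)=\infty$ for all $v$. For $i\ge 0$ we have $m(\bot,i)=\infty$ and $m(\top,i)=0$. A path from a branching node $v$ to $\top$ begins with the 0-arc or the 1-arc of $v$, and therefore

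(5)\qquad $m(v,i)=\min\{\,1+m(v_0,i),\ m(v_1,i-1)\,\}\qquad(0\le i\le k)$.

In the example of 2.2 the path $fdc$ has spent two of its three 1-arcs. The entry $m(c,1)=\infty$ shows that it cannot be continued to a fitting path. The algorithm below makes one such look-up per step.

{\bf 3.2 Theorem:} {\it Given an ordered BDD $B$ of $\varphi:\{0,1\}^n\to\{0,1\}$ and an integer $0\le k\le n$, one can compute $\Mod(\varphi,k)$ as a union of $N$ disjoint 01g-rows in time $O(|B|(k+1)+nN)$. Here $N$ is the number of fitting paths.}

{\it Proof.} Compute all values $m(v,i)$ by (5), treating each node after its sons. This takes time $O(|B|(k+1))$. Then call $\Visit(\mathrm{root},k,n-k)$, where

\begin{quote}
$\Visit(v,i,j)$:\\
\hspace*{1em} if $m(v,i)>j$, return;\\
\hspace*{1em} if $v=\top$, print $r(P)$ for the current path $P$;\\
\hspace*{1em} otherwise call $\Visit(v_0,i,j-1)$ and then $\Visit(v_1,i-1,j)$.
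\end{quote}

The {\it current path} $P$ consists of the arcs taken from the root to $v$, and it is kept on the recursion stack. Say that a call {\it passes} if $m(v,i)\le j$. A passing call has $v\ne\bot$ and $i\ge0$, so the procedure is well defined.

If $P$ has $u$ many 1-arcs and $z$ many 0-arcs, then $i=k-u$ and $j=n-k-z$. By (4) the call passes if and only if some path from $v$ to $\top$ has at most $i$ many 1-arcs and at most $j$ many 0-arcs. In view of (2) this means:

(6)\qquad A call passes if and only if its current path is a prefix of a fitting path.

Hence all fitting paths are reached, and only their rows are printed. Distinct calls have distinct current paths, so each row of (3) is printed exactly once.

A path has at most $n$ arcs, so by (6) at most $(n+1)N$ calls pass. Each of them makes at most two calls, and the other calls make none. So there are at most $1+2(n+1)N$ calls. Each costs $O(1)$, apart from $O(n)$ for each of the $N$ printed rows. $\square$

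The Theorem implies (1), because $|B|(k+1)+nN\le 3|B|\,n\max(n,N)$.

\section{How many rows are needed}

The proof of (1) is complete. It remains to compare the outputs of the two algorithms.

{\bf 4.1} Call a row {\it path-bound} if all its bitstrings follow the same accepting path of $B$.

{\bf Corollary:} {\it Every representation of $\Mod(\varphi,k)$ as a union of path-bound rows has at least as many rows as the one in the Theorem. In particular this holds for the output of the algorithm in {\rm [WS, 4.3]}, run on the same $B$ and $k$.}

{\it Proof.} Each fitting path is followed by some $k$-model, and a path-bound row cannot contain $k$-models that follow different accepting paths. This gives the first claim.

In [WS, 4.3] each row built at a node $v$ starts with a fixed value $0$ or $1$ for the variable tested at $v$. It continues with the skipped positions and then, unless the corresponding son is $\top$, with a row built at that son. By induction from below, the row fixes all variables tested on one path from $v$ to $\top$ to the values on that path. So the final rows are path-bound.\footnote{Table 3 of [WS] reports fewer rows for the method of [WS, 4.3] than for the naive method. By the Corollary this cannot happen when both methods are run, as described, on the same BDD. We have not examined the implementation behind that table.} $\square$

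Rows that are not path-bound can do better, so we do not claim that $N$ is minimal among all 01g-representations. For instance, the exclusive or of $x_1$ and $x_2$ has two fitting paths for $k=1$, although the one row $(g_1,g_1)$ suffices.

{\bf 4.2} The rows of [WS, 4.3] are finer than ours because they fix the number of ones in each maximal run of consecutive free positions. The difference can be exponential. For $n=4s$, $k=3s$ and $\varphi=x_1\wedge x_3\wedge\cdots\wedge x_{4s-1}$ we print the single row $(1,g_s,1,g_s,\ldots,1,g_s)$. All runs have length one, so the finer rows are $\binom{2s}{s}$ single bitstrings.

Should the finer rows be wanted, they are easily obtained from ours. Let the runs of $r(P)$ have lengths $\ell_1,\ldots,\ell_q$, and distribute the $t$ ones over them from left to right. If $t'$ ones are left on reaching run $p$, then the choices that can be completed are exactly the integers from $\max(0,\,t'-\ell_{p+1}-\cdots-\ell_q)$ to $\min(\ell_p,t')$. Backtracking over these choices meets no dead end and so costs $O(n)$ per row. Hence the bound $O(|B|(k+1)+nN)$ also holds for the finer rows, with $N$ as their number.

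\section*{References}
\begin{enumerate}
\item[{[ABJM]}] A. Amarilli, P. Bourhis, L. Jachiet, S. Mengel, A circuit-based approach to efficient enumeration, ICALP 2017; arXiv:1702.05589.
\item[{[AHP]}] H.R. Andersen, T. Hadzic, D. Pisinger, Interactive cost configuration over decision diagrams, Journal of Artificial Intelligence Research 37 (2010) 99--139; arXiv:1401.3830.
\item[{[BW]}] T.H. Byers, M.S. Waterman, Determining all optimal and near-optimal solutions when solving shortest path problems by dynamic programming, Operations Research 32 (1984) 1381--1384.
\item[{[J]}] H.C. Joksch, The shortest route problem with constraints, Journal of Mathematical Analysis and Applications 14 (1966) 191--197.
\item[{[RT]}] R.C. Read, R.E. Tarjan, Bounds on backtrack algorithms for listing cycles, paths, and spanning trees, Networks 5 (1975) 237--252.
\item[{[W]}] M. Wild, ALLSAT compressed with wildcards. Part 1: Converting CNF's to orthogonal DNF's, arXiv:1608.08472 (the version with this title).
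\item[{[WS]}] M. Wild, Y. Semegni, Compression with wildcards: All $k$-models of a Binary Decision Diagram, arXiv:1703.08511. We cite the revised version; the first version (2017) is by M. Wild alone.
\end{enumerate}

\end{document}
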